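\documentclass[oneside,11pt]{article}
\usepackage{microtype,graphicx,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SC}{S_{\mathrm C}}
\newcommand{\SD}{S_{\mathrm D}}

\title{Loss Functions That Tolerate a Constant Malicious Noise Rate:\\ Three Outputs Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

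\begin{abstract}
Known efficient algorithms that learn halfspaces at a dimension-independent malicious noise rate rely on a dedicated outlier removal procedure. We ask how much noise can be tolerated by simply running gradient descent on a loss function. We allow the linear model to have several outputs, the first of which is the classifier. For mixtures of log-concave distributions with a margin, we prove that every nonnegative loss with one or two outputs can be given bad local minima at any positive noise rate. In contrast, there is a three-output loss for which \emph{every} approximate second-order stationary point is accurate at a constant noise rate, and for symmetric mixtures this rate can be arbitrarily close to $1/2$. We also determine the best tolerance of any loss with any number of outputs: it is $\Theta(\gamma^2/(kr^2))$ for $k$ components with margin $\gamma$ and means of norm at most $r$. An explicit six-output loss attains it. The same loss tolerates noise rate $\Omega(\epsilon)$ under isotropic log-concave distributions with no margin.
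\end{abstract}

\section{Introduction}

The usual way to learn a halfspace is to choose a loss function, add weight decay, and run gradient descent. We study how well this recipe can withstand malicious noise \cite{Val85,KL88}, where an adversary controls both the instances and the labels of part of the training set.

Let $D$ be a distribution on $\R^d\times\{-1,1\}$ with instance marginal $D_X$, whose labels are $y=\mathrm{sign}(w^*\cdot x)$ for an unknown unit vector $w^*$. The error rate of a vector $w$ is $\err_D(w):=\Pr_{(x,y)\sim D}(y\,w\cdot x\le 0)$.

\begin{definition}[Learning with malicious noise]
Each sample requested by the learner is, independently, \emph{clean} with probability $1-\eta$ and \emph{dirty} with probability $\eta<1/2$. A clean sample is drawn from $D$. A dirty sample is any labeled point chosen by an unbounded adversary who knows $D$, the learner, and the history. Given $\epsilon$ and $\delta$, the learner must find $w$ with $\err_D(w)\le\epsilon$ with probability at least $1-\delta$.
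\end{definition}

Convex losses do poorly in this model. For instances in the unit ball with margin $\gamma$, they tolerate only $\eta=O(\epsilon\gamma)$ \cite{LS11}. Talwar \cite{Tal20} proved that the hinge loss tolerates $\eta=\Omega(\gamma)$ when $D_X$ is also a log-concave mixture, but the relevant margin there is about $1/\sqrt d$. Bounded nonconvex losses have robust global minimizers, yet these are hard to find in general.

Dimension-independent tolerance has instead been obtained by cleaning the data. Building on \cite{KLS09}, Awasthi, Balcan and Long \cite{ABL17} reached $\eta=\Omega(\epsilon)$ for isotropic log-concave marginals through \emph{soft outlier removal}, a program that assigns a weight to each sample. Shen \cite{She25} combined that program with the hinge loss and obtained, in Talwar's setting, a constant tolerance that depends on neither $\gamma$ nor $\epsilon$. In Shen's analysis the weights serve one purpose, which is to keep the dirty samples from contributing much to the gradient.

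This suggests a question about loss functions themselves. Can a loss limit the gradient of the dirty samples on its own, so that the adversary cannot create a bad local minimum? If so, what is the best noise tolerance that any loss can have?

\subsection{Main results}

We answer both questions. The answers depend on a parameter that has no effect on the hypothesis class, namely the number of linear outputs that the loss sees.

\begin{definition}[Losses and stationary points]\label{def:loss}
A \emph{$p$-output loss} consists of a twice continuously differentiable function $\phi:\R^p\to[0,\infty)$ and a weight decay $\lambda>0$. Its objective on samples $(x_i,y_i)_{i=1}^n$ is
\begin{equation}\label{eq:F}
F(W):=\frac1n\sum_{i=1}^n\phi(y_iWx_i)+\frac\lambda2\norm{W}^2,\qquad W\in\R^{p\times d},
\end{equation}
where $\norm W$ is the Frobenius norm. The halfspace of $W$ is its first row $w$. We call $W$ \emph{$\nu$-stationary} if $\norm{\nabla F(W)}\le\nu$ and $\nabla^2F(W)\succeq-\nu I$.
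\end{definition}

Every local minimum is $\nu$-stationary, and perturbed gradient descent finds $\nu$-stationary points efficiently (Section~\ref{sec:ours}). We use the data assumptions of \cite{She25}, where $\sigma=1/\sqrt d$. Throughout, $C$ and $c$ denote positive absolute constants.

\begin{assumption}[Large margin]\label{as:margin}
Under $D$, $y\,w^*\cdot x\ge\gamma>0$ almost surely.
\end{assumption}

\begin{assumption}[Log-concave mixtures]\label{as:mix}
$D_X=\frac1k\sum_{j=1}^kD_j$, where each $D_j$ is log-concave, its mean $\mu_j$ has norm at most $r$, and its covariance is at most $\sigma^2I$.
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
Let $\epsilon\in(0,\frac23)$ and $\delta\in(0,1)$. Suppose Assumptions~\ref{as:margin} and~\ref{as:mix} hold with $\gamma\ge16\sigma\log(2/\epsilon)$, and
\[
\eta\le2^{-23}\frac{\gamma^2}{kr^2},\qquad n\ge Ck\Big(d\log(2k)+\frac{r^2}{\gamma^2}\log\frac2\delta\Big).
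\]
Consider the six-output loss of Algorithm~\ref{alg:main}. With probability at least $1-\delta$, every $(\lambda/5)$-stationary point of its objective satisfies $\err_D(w)\le\epsilon$.
\end{theorem}

\begin{remark}[Comparison with outlier removal]
The main theorem of \cite{She25} assumes the same margin, $k\le64$, $r\le2\gamma$ and $\eta\le2^{-32}$. Theorem~\ref{thm:main} covers this whole range. It holds for the raw sample, however long the dirty instances are.
\end{remark}

To state the converse, call $W$ a \emph{trap} for $D$ at rate $\eta$ if there is a finitely supported distribution $Q$ such that $W$ is a local minimum of \eqref{eq:F}, with the sample average replaced by the expectation under $(1-\eta)D+\eta Q$. In our lower bounds $D$ is finitely supported too. Hence, if the adversary draws from $Q$, then for every $\nu>0$ the trap is $\nu$-stationary for the empirical objective with probability tending to one as $n\to\infty$.

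\begin{theorem}[No loss does better]\label{thm:lower}
Let $k\ge2$, $r\ge2\gamma$, $d\ge3$ and $8\gamma^2/(kr^2)\le\eta<1/2$. There is a distribution $D$ satisfying Assumptions~\ref{as:margin} and~\ref{as:mix}, for every $\sigma$, such that every loss with any number of outputs has a trap for $D$ at rate $\eta$ with $\err_D(w)\ge1/k$.
\end{theorem}

For $\epsilon<1/k$ and $r\ge 2\gamma$, the noise tolerance of loss minimization is therefore $\Theta(\gamma^2/(kr^2))$. We next determine how many outputs a constant tolerance requires.

\begin{theorem}[Three outputs are necessary and sufficient]\label{thm:three}\leavevmode
\begin{enumerate}
\item Let $d\ge4$ and let $D_X$ be uniform on $\{\gamma w^*,-\gamma w^*\}$. For every $\eta\in(0,\frac12)$, every loss with one or two outputs has a trap $W$ at rate $\eta$ with $Ww^*=0$.
\item Under the hypotheses on $D$ in Theorem~\ref{thm:main}, a three-output loss tolerates $\eta\le c\,(\gamma^2/(kr^2))^5$ with $n\ge\mathrm{poly}(kr/\gamma)\,(d+\log\frac2\delta)$ samples.
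\item Let $\beta\in(0,\frac12)$. If in addition $\mu_j\in\{\mu_1,-\mu_1\}$ for all $j$ and $\gamma\ge C\beta^{-3}\sigma\log(2/\epsilon)$, then a three-output loss tolerates $\eta\le\frac12-\beta$ with $n\ge C\beta^{-2}(d+\log\frac2\delta)$ samples.
\end{enumerate}
Here ``tolerates'' means that, with probability at least $1-\delta$, every $\nu$-stationary point satisfies $\err_D(w)\le\epsilon$. The loss and $\nu>0$ depend only on $\gamma,r,k,\beta$.
\end{theorem}

On well-separated symmetric mixtures, the tolerance thus jumps from $0$ to the optimal value $1/2$ when the third output is added. Whether $1/2$ can be approached efficiently was asked in \cite{She25}. Part 3 shows that in the symmetric case a loss function suffices.

\begin{remark}[Scope of the lower bounds]
The lower bounds concern objectives of the form \eqref{eq:F}, not all algorithms. In both, two oppositely labeled components have the same image under $W$, so no other way of reading a prediction from $Wx$ helps. The attack in Part 1 does not depend on $d$. For a fixed loss and $\sigma>0$, it therefore survives the removal of instances longer than $\sigma\sqrt d$ once $d$ is large.
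\end{remark}

Finally, the loss of Theorem~\ref{thm:main} also recovers the tolerance of \cite{ABL17} without any margin.

\begin{theorem}[No margin]\label{thm:nomargin}
Let $d\ge2$, let $D_X$ be isotropic log-concave, and let $\epsilon\in(0,\frac18)$. Suppose $\eta\le c\epsilon$ and $n\ge\frac C\epsilon(d\log\frac1\epsilon+\log\frac2\delta)$. With probability at least $1-\delta$, every $c\epsilon$-stationary point of the six-output objective \eqref{eq:G} has the following property: whichever of $w$ and $-w$ has smaller training error has error rate at most $\epsilon$.
\end{theorem}

\begin{table}[t]
\caption{Malicious noise tolerance with and without outlier removal. ``Mixture'' refers to Assumptions~\ref{as:margin} and~\ref{as:mix}; the first two rows take $k$ and $r/\gamma$ to be constant.}
\centering\def\arraystretch{1.25}
\resizebox{\columnwidth}{!}{
\begin{tabular}{llll}
\hline
Work & Distribution & Method & Noise tolerance\\
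\hline
\cite{Tal20} & Mixture & Hinge loss & $\Omega(\gamma)$\\
\cite{She25} & Mixture & Outlier removal, then hinge loss & $\Omega(1)$\\
\cite{ABL17} & Isotropic log-concave & Repeated outlier removal and hinge loss & $\Omega(\epsilon)$\\
\hline
Theorems~\ref{thm:main}, \ref{thm:lower} & Mixture & Best loss, any number of outputs & $\Theta(\gamma^2/(kr^2))$\\
Theorem~\ref{thm:three} & Symmetric mixture & Best loss, one or two outputs & $0$\\
Theorem~\ref{thm:three} & Symmetric mixture & Three-output loss & $\frac12-\beta$\\
Theorem~\ref{thm:nomargin} & Isotropic log-concave & Six-output loss & $\Omega(\epsilon)$\\
\hline
\end{tabular}}
\end{table}

\subsection{Overview of our techniques}

\noindent{\bfseries 1) Curvature controls the dirty gradient.}\
Perturb each row of $W$ in turn along the same unit vector $u$, and add up the second-order optimality conditions. This gives
\[
\frac1n\sum_i-\Delta\phi(y_iWx_i)\,(u\cdot x_i)^2\le p(\lambda+\nu),
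\]
where $\Delta$ is the Laplacian. If $\phi$ is superharmonic, that is, $\Delta\phi\le0$, this is the variance constraint of soft outlier removal with weights $-\Delta\phi$. If these weights also dominate the squared slope of $\phi$, then the gradient of every small set of samples is small. A first-order condition shows that the clean samples keep their influence.

\vspace{0.1in}
\noindent{\bfseries 2) Why three.}\
Nonconstant nonnegative superharmonic functions exist on $\R^p$ exactly when $p\ge3$. For $p\le2$ we turn this obstruction into an attack. The adversary plants a cloud of points that spreads out over $\R^p$, finds points in it whose Hessians combine to give positive curvature, and stretches those points along $\pm w^*$. This holds $Ww^*$ at zero.

\vspace{0.1in}
\noindent{\bfseries 3) A universal attack.}\
For Theorem~\ref{thm:lower}, the adversary cancels the mean of an informative direction and keeps its second moment below that of an uninformative one. Optimality in the uninformative direction then forces positive curvature in the informative one, whatever the loss is.

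\subsection{Related works}

Our starting point is the gradient analysis of \cite{Tal20,She25}. It has been extended to sparse halfspaces \cite{ZS25}, multiclass classifiers \cite{AZ26}, and higher-degree certificates \cite{Li26}. These extensions, like the sample-efficient learner of \cite{She21} and the general method of \cite{DKK19}, explicitly filter or reweight the samples.

The closest landscape result is \cite{DKTZ20}: stationary points of a one-output sigmoid loss tolerate adversarial \emph{label} noise under isotropic log-concave marginals. Our treatment of the clean samples in Theorem~\ref{thm:nomargin} follows their two-dimensional argument. Benign landscapes are also known for robust mean estimation \cite{CDGS20,ZJS22}. There the variables are $n$ constrained sample weights and the objective is a spectral norm, rather than an average of losses.

Our six-output loss has two ancestors. Eliminating the indicator variables from the semidefinite relaxation of the 0-1 loss in \cite{CGH24} gives a ratio of the same shape, so our loss can be viewed as a smoothed low-rank factorization \cite{BM03} of that relaxation. Dividing a loss by a learned scale is the loss attenuation heuristic of \cite{KG17}. Averaging second-order conditions over extra coordinates is a familiar device for low-rank semidefinite programs \cite{MMMO17}. We are not aware of a malicious noise guarantee in these works.

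\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and recalls standard facts. Section~\ref{sec:alg} presents the six-output loss, and Section~\ref{sec:guarantee} proves Theorem~\ref{thm:main} from intermediate results. Section~\ref{sec:con} lists open questions. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or Frobenius, logarithms are natural, and $s_+:=\max\{s,0\}$. We write $z=yx$. Each proof multiplies $z$ by a fixed positive constant, which amounts to rescaling the argument of $\phi$. When $W$ has first row $w$ and remaining rows $V$, we write
\[
t_i:=w\cdot z_i,\qquad v_i:=Vz_i,\qquad s_i:=w^*\cdot z_i.
\]
For a set of indices $I$, let $\Eh_I[f]:=\frac1n\sum_{i\in I}f_i$. We omit $I$ when it contains all indices.

A sample is \emph{$\xi$-corrupted} if it arises from $n$ independent draws from $D$ by replacing at most $\xi n$ of them arbitrarily. We denote the replaced indices by $\SD$ and the others by $\SC$. All our positive results are proved for such samples. Malicious noise is a special case: pair each dirty sample with an unused clean draw. By the Chernoff bound, if $\eta\le\xi/4$ and $n\ge\frac C\xi\log\frac2\delta$, then with probability $1-\delta/2$ at most $\xi n/2$ samples are dirty.

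Log-concave distributions may be degenerate, and in particular may be point masses. Their supports are convex. Under Assumptions~\ref{as:margin} and~\ref{as:mix} each component therefore has a single label, so $z$ is again a mixture of $k$ log-concave distributions with the same bounds on means and covariances. Also $\gamma\le r$.

\begin{lemma}[\cite{LV07,KLT09}]\label{lem:lc}
Linear images of log-concave distributions are log-concave. A real log-concave $X$ with variance at most $\sigma^2$ satisfies $\Pr(|X-\E X|>s\sigma)\le e^{1-s}$. An isotropic log-concave density $f$ on $\R^2$ satisfies $f(x)\le Ce^{-c\norm x}$ everywhere and $f(x)\ge c$ for $\norm x\le1/9$.
\end{lemma}

Let $\mathcal A$ be the class of subsets of $\R^d$ defined by at most four strict or weak inequalities of the form $\norm{Az-b}^2-\norm{A'z-b'}^2\le s$, with $A,A'\in\R^{6\times d}$. These include linear inequalities. The VC dimension of $\mathcal A$ is $O(d)$ \cite{GJ95}. Let $P$ be the law of $z$ under $D$, and let $P_n$ be its empirical law \emph{before} corruption.

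\begin{lemma}[Relative VC bound \cite{LLS01}]\label{lem:vc}
Let $\omega\in(0,\frac12)$ and $n\ge\frac C\omega(d\log\frac1\omega+\log\frac2\delta)$. The following event $\mathcal E(\omega)$ has probability at least $1-\delta/2$: for all $E\in\mathcal A$,
\[
P_n(E)\le2P(E)+\omega\quad\text{and}\quad P(E)\le2P_n(E)+\omega.
\]
\end{lemma}

\section{Main Algorithm}\label{sec:alg}

\subsection{The approach of \cite{She25}}

If sample $i$ enters the gradient with coefficient $g_i\ge0$, then the dirty part of the gradient is at most the \emph{linear sum norm} $\sup_{\norm u=1}\Eh_{\SD}[g\,|u\cdot z|]$. Shen bounds this quantity by first solving for weights whose weighted second moment is small in every direction, and then applying the Cauchy--Schwarz inequality. We keep the second step. The first will be a consequence of stationarity.

\subsection{Our algorithm}\label{sec:ours}

For $\alpha\in(0,1]$, define the smoothed hinge
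\[
a(t):=\sqrt{\alpha^2+(\alpha-t)_+^2}-\alpha.
\]
It is convex, nonincreasing and $1$-Lipschitz. It vanishes for $t\ge\alpha$ and is at least $\alpha/9$ for $t\le\alpha/2$. Our loss is
\begin{equation}\label{eq:Phi}
\Phi_\alpha(t,v):=\frac{a(t)^2}{1+a(t)^2+\norm v^2},\qquad t\in\R,\ v\in\R^5.
\end{equation}
The model can lower the loss of a sample either by classifying it correctly or by making its auxiliary output $v$ large. Weight decay makes the second option worthwhile only in directions where the poorly classified samples have unusually large variance.

\begin{algorithm}[t]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $(x_i,y_i)_{i=1}^n$, parameters $\gamma,r,k$.
\STATE Set $\alpha\gets\gamma/r$, $\lambda\gets2^{-14}\alpha^2/k$, and $z_i\gets y_ix_i/r$.
\STATE Find any $(\lambda/5)$-stationary point $W=(w,V)$ of
\[
F(W)=\frac1n\sum_{i=1}^n\Phi_\alpha(w\cdot z_i,Vz_i)+\frac\lambda2\norm W^2.
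\]
\RETURN $w$.
\end{algorithmic}
\end{algorithm}

In the setting of Theorem~\ref{thm:nomargin} we take $z_i=y_ix_i$, choose $\tau,\lambda=\Theta(\epsilon)$ as in Appendix~\ref{app:nomargin}, and minimize
\begin{equation}\label{eq:G}
G(w,V):=\frac1n\sum_{i=1}^n\Phi_1\Big(\frac{w\cdot z_i}\tau,Vz_i\Big)+\frac\lambda2\norm V^2\quad\text{subject to }\norm w=1.
\end{equation}
Stationarity then refers to the Riemannian gradient and Hessian.

\begin{remark}[Running time]
The function $a^2$ is $C^3$, with $|(a^2)'|\le2a$, $|(a^2)''|\le2$ and $|(a^2)'''|\le6/\alpha$. So if all $\norm{z_i}\le B$, where $B\ge1$, the gradient and Hessian of $F$ are Lipschitz with constants $O(B^2)$ and $O(B^3/\alpha)$. Moreover $F\ge0$ and $F(0)\le1$. By \cite{JGN17}, perturbed gradient descent completes Step 2 with probability $1-\delta$ in $\mathrm{poly}(B,k,r/\gamma,\log\frac d\delta)$ iterations. Each iteration is one pass over the data with $O(d)$ working memory.

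To ensure that $B$ is polynomial, one may replace by zero every instance longer than a polynomial threshold. By the Markov and Chernoff inequalities this alters so few clean samples that they fit in the corruption budget of our proofs. The same reasoning applies to the three-output losses, and to \eqref{eq:G} with the Riemannian method of \cite{CB19}.
\end{remark}

\section{Performance Guarantees}\label{sec:guarantee}

We first show that every stationary point has small norm and small total weight, assuming nothing about how the data were generated. We then use the distributional assumption to turn this into an error bound.

\subsection{Deterministic results}

The first lemma underlies all our positive results. For a set $J$ of outputs, $\Delta_J$ denotes the Laplacian in those coordinates.

\begin{lemma}\label{lem:laplace}
Consider \eqref{eq:F}, where row $j$ may have its own weight decay $\lambda_j$. Suppose that the Hessian at $W$ with respect to the rows in $J$ is at least $-\nu I$, and put $\Gamma:=\sum_{j\in J}(\lambda_j+\nu)$. Then for every unit vector $u$,
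\[
\Eh\big[-\Delta_J\phi(Wz)\,(u\cdot z)^2\big]\le\Gamma.
\]
If moreover a function $g$ satisfies $g^2\le-K\Delta_J\phi$ on $\R^p$ for some $K>0$, then for every set $I$ of at most $\xi n$ indices,
\[
\Eh_I\big[|g(Wz)|\,|u\cdot z|\big]\le\sqrt{K\xi\Gamma}.
\]
\end{lemma}

For the loss \eqref{eq:Phi}, put $N:=1+a^2+\norm v^2$, and define the \emph{weight} $q:=a^2/N^2$ and the \emph{slope} $g:=-\partial_t\Phi_\alpha$.

\begin{lemma}\label{lem:Phi}
At every $(t,v)$ we have
\begin{gather*}
0\le g\le2\sqrt q\le1,\qquad g\cdot(\alpha-t)\ge2q(1+\norm v^2),\\
\nabla_v\Phi_\alpha=-2qv,\qquad\Delta_v\Phi_\alpha\le-2q.
\end{gather*}
\end{lemma}

In particular $g^2\le-2\Delta_v\Phi_\alpha$. At a $(\lambda/5)$-stationary point we may apply Lemma~\ref{lem:laplace} to the five rows of $V$, with $\Gamma=6\lambda$. This bounds the linear sum norm: for every unit $u$,
\begin{equation}\label{eq:lsn}
\Eh_{\SD}\big[g\,|u\cdot z|\big]\le\sqrt{12\xi\lambda}.
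\end{equation}

\begin{theorem}[Main deterministic result]\label{thm:det}
Let $z_1,\dots,z_n$ be arbitrary vectors. Suppose that a unit vector $w^*$ satisfies $w^*\cdot z_i\ge\alpha$ for all $i$ outside a set $\SD$ of at most $\xi n$ indices, where $\xi\le\lambda/100$. Then every $(\lambda/5)$-stationary point of the objective in Algorithm~\ref{alg:main} satisfies
\[
\norm W\le1.6\qquad\text{and}\qquad\Eh[q]\le\lambda/2.
\]
\end{theorem}

\subsection{Statistical results}

If $W$ has small norm, each component is mapped close to a single point of $\R^6$. A poorly classified component then carries substantial weight. This plays the role of the dense pancake condition in \cite{Tal20,She25}.

\begin{proposition}\label{prop:convert}
Suppose that $D$ satisfies the hypotheses of Theorem~\ref{thm:main}, that $z=yx/r$ and $\alpha=\gamma/r$, and that $\mathcal E(\frac1{4k})$ holds. Let $I\subseteq\SC$ omit at most $n/(20k)$ of the $n$ indices. If $W\in\R^{6\times d}$ satisfies $\norm W\le1.6$ and $\Eh_I[q]\le2^{-15}\alpha^2/k$, then $\err_D(w)\le\epsilon$.
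\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\xi:=2^{-21}\alpha^2/k$, so that $\eta\le\xi/4$ and $\xi\le\lambda/100$. With probability $1-\delta$, the sample is $\xi$-corrupted and $\mathcal E(\frac1{4k})$ holds. Assumption~\ref{as:margin} gives $w^*\cdot z_i\ge\alpha$ on $\SC$. By Theorem~\ref{thm:det}, every $(\lambda/5)$-stationary point has $\norm W\le1.6$ and $\Eh[q]\le\lambda/2=2^{-15}\alpha^2/k$. Proposition~\ref{prop:convert} with $I=\SC$ gives $\err_D(w)\le\epsilon$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

A loss function can supply the robustness that was previously obtained by outlier removal, exactly when it has at least three outputs. With six outputs it attains the best order of tolerance available to any loss. We do not know whether three outputs also attain that order. Part 1 of Theorem~\ref{thm:three} uses that the loss is bounded below, and we have not characterized two-output objectives that are unbounded below. It would also be valuable to know whether a few auxiliary outputs give comparable PAC guarantees for multilayer networks.

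\begin{thebibliography}{MMMO17}\small
\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, and P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem[AZ26]{AZ26} R.~Adhikari and S.~Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
\bibitem[BM03]{BM03} S.~Burer and R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 2003.
\bibitem[CB19]{CB19} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.
\bibitem[CDGS20]{CDGS20} Y.~Cheng, I.~Diakonikolas, R.~Ge, and M.~Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. \emph{ICML}, 2020.
\bibitem[CGH24]{CGH24} V.~Cepeda, A.~G\'omez, and S.~Han. Robust support vector machines via conic optimization. arXiv:2402.01797, 2024.
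\bibitem[DKK+19]{DKK19} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. \emph{ICML}, 2019.
\bibitem[DKTZ20]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.
\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 1995.
\bibitem[JGN+17]{JGN17} C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade, and M.~Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem[KG17]{KG17} A.~Kendall and Y.~Gal. What uncertainties do we need in Bayesian deep learning for computer vision? \emph{NeurIPS}, 2017.
\bibitem[KL88]{KL88} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{STOC}, 1988.
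\bibitem[KLS09]{KLS09} A.~Klivans, P.~Long, and R.~Servedio. Learning halfspaces with malicious noise. \emph{JMLR}, 2009.
\bibitem[KLT09]{KLT09} A.~Klivans, P.~Long, and A.~Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. \emph{RANDOM}, 2009.
\bibitem[Li26]{Li26} X.~Li. The Christoffel degree of robust halfspace learning: Sum-of-squares barriers and margin tradeoffs. arXiv:2606.17215, 2026.
\bibitem[LLS01]{LLS01} Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{JCSS}, 2001.
\bibitem[LS11]{LS11} P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NeurIPS}, 2011.
\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem[MMMO17]{MMMO17} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
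\bibitem[She21]{She21} J.~Shen. Sample-optimal PAC learning of halfspaces with malicious noise. \emph{ICML}, 2021.
\bibitem[She25]{She25} J.~Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. \emph{ALT}, 2025. arXiv:2410.01186.
\bibitem[Tal20]{Tal20} K.~Talwar. On the error resistance of hinge loss minimization. \emph{NeurIPS}, 2020.
\bibitem[Val85]{Val85} L.~Valiant. Learning disjunctions of conjunctions. \emph{IJCAI}, 1985.
\bibitem[ZJS22]{ZJS22} B.~Zhu, J.~Jiao, and J.~Steinhardt. Robust estimation via generalized quasi-gradients. \emph{Inf. Inference}, 2022.
\bibitem[ZS25]{ZS25} S.~Zeng and J.~Shen. Attribute-efficient PAC learning of sparse halfspaces with constant malicious noise rate. arXiv:2505.21430, 2025.
\end{thebibliography}

\appendix

\section{Deterministic Results}

\subsection{Proof of Lemma~\ref{lem:laplace}}

\begin{proof}
The second derivative of the objective along the unit matrix $e_ju^\top$ is $\Eh[\partial_j^2\phi(Wz)(u\cdot z)^2]+\lambda_j$, and it is at least $-\nu$. Summing over $j\in J$ proves the first claim. By the Cauchy--Schwarz inequality,
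\[
\Eh_I[|g|\,|u\cdot z|]\le\sqrt\xi\,\sqrt{\Eh[g^2(u\cdot z)^2]}\le\sqrt{K\xi\Gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Phi}}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq:g}
g=\frac{2a|a'|(1+\norm v^2)}{N^2}.
\end{equation}
Thus $0\le g\le2a/N=2\sqrt q$, and $2a\le N$. Convexity and $a(\alpha)=0$ give $|a'(t)|(\alpha-t)\ge a(t)$, which proves the second claim. Finally, $\nabla_v\Phi_\alpha=-2a^2v/N^2$, and since $v\in\R^5$,
\[
\Delta_v\Phi_\alpha=-10q+8q\norm v^2/N\le-2q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Let $R:=\norm W$. Differentiate $F$ in the direction $(w-w^*,V)$, whose norm is at most $R+1$. This gives
\[
\Eh\big[g\,(s-t)-2q\norm v^2\big]+\lambda(R^2-w\cdot w^*)\le\frac\lambda5(R+1).
\]
Write $s-t=(\alpha-t)+(s-\alpha)$. By Lemma~\ref{lem:Phi}, every sample satisfies
\[
g\,(s-t)-2q\norm v^2\ge2q+g\,(s-\alpha).
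\]
The last term is nonnegative outside $\SD$. On $\SD$, we use $g\alpha\le1$ and \eqref{eq:lsn} to get
\[
\Eh_{\SD}[g\,(\alpha+|s|)]\le\xi+\sqrt{12\xi\lambda}\le0.36\lambda.
\]
Since $w\cdot w^*\le R$, it follows that
\[
0\le2\Eh[q]\le\lambda(0.56+1.2R-R^2)=\lambda\big(0.92-(R-0.6)^2\big).
\]
Hence $R\le1.6$ and $\Eh[q]\le\lambda/2$.
\end{proof}

\section{Statistical Results}

\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Let $m_j$ be the mean of $z$ on component $j$, so $\norm{m_j}\le1$. We claim that $w\cdot m_j>\alpha/4$ for all $j$.

Since $\sigma/r\le\alpha/17$, on component $j$ we have $\E\norm{W(z-m_j)}^2\le(1.6\alpha/17)^2$. By Markov's inequality, the set
\[
E:=\{z:\norm{W(z-m_j)}\le\alpha/4\}\in\mathcal A
\]
has $P(E)\ge0.85/k$. Hence $P_n(E)\ge0.3/k$, and at least $n/(4k)$ indices $i\in I$ have $z_i\in E$.

Suppose $w\cdot m_j\le\alpha/4$. On $E$ we then have $t\le\alpha/2$, so $a\ge\alpha/9$. Also $\norm{Wz}\le1.85$ and $a\le1+|t|$, so $N\le1+(1+\norm{Wz})^2\le10$. Therefore
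\[
\Eh_I[q]\ge\frac1{4k}\cdot\frac{\alpha^2}{8100}>\frac{\alpha^2}{2^{15}k},
\]
a contradiction. This proves the claim.

On each component, $w\cdot z$ has standard deviation at most $1.6\sigma/r$. Lemma~\ref{lem:lc} now gives $\err_D(w)\le e^{1-\gamma/(6.4\sigma)}\le e(\epsilon/2)^{2.5}\le\epsilon$.
\end{proof}

\section{Lower Bounds}

Both proofs use the following observation. We describe dirty samples by their vectors $z$, with label $1$.

\begin{lemma}\label{lem:pin}
Let $f(b,U)$ be $C^2$ with $\nabla_bf(0,U)=0$ for all $U$. If $U_0$ minimizes $f(0,\cdot)$ and $\nabla^2_bf(0,U_0)\succ0$, then $(0,U_0)$ is a local minimum of $f$.
\end{lemma}

\begin{proof}
Near $(0,U_0)$ the function is convex in $b$, so $f(b,U)\ge f(0,U)\ge f(0,U_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $w^*=(e_1+e_2)/\sqrt2$ and $\rho^2=r^2-2\gamma^2\ge r^2/2$. Take $k-2$ components to be the point mass at $\sqrt2\gamma e_1$, and the other two to be the point masses at $x_\pm=\pm\sqrt2\gamma e_2+\rho e_3$. Both assumptions hold. The points $x_\pm$ have labels $\pm1$, so their signed vectors are $\sqrt2\gamma e_2\pm\rho e_3$.

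Let $Q$ be uniform on the two vectors $-se_2\pm\rho e_3$, where $s=2\sqrt2\gamma(1-\eta)/(k\eta)$. For each sign, consider the group consisting of the clean and the dirty vector with third coordinate $\pm\rho$. It has mass $m=(1-\eta)/k+\eta/2$. Conditionally on either group, the second coordinate has mean zero and second moment
\[
\frac{4\gamma^2(1-\eta)}{k\eta}=:\theta\rho^2,\qquad0<\theta<1.
\]

Let $b=We_2$, and let $U$ collect the other columns. The zero means imply that the gradient of the population objective in $b$ vanishes whenever $b=0$. Choose $U$ to minimize the objective subject to $b=0$. A minimizer exists because $\phi\ge0$ and $\lambda>0$. Put
\[
A:=m\rho^2\big(\nabla^2\phi(\rho We_3)+\nabla^2\phi(-\rho We_3)\big).
\]
The Hessian in the third column is $A+\lambda I$, which is positive semidefinite by minimality. The Hessian in $b$ is
\[
\theta A+\lambda I=\theta(A+\lambda I)+(1-\theta)\lambda I\succ0.
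\]
By Lemma~\ref{lem:pin}, $W$ is a trap. Since $Wx_+=Wx_-$, one of these two components is misclassified.
\end{proof}

\subsection{Proof of Part 1 of Theorem~\ref{thm:three}}

\begin{proof}
Rescale so that every clean sample has $z=w^*$. Adding a constant to $\phi$, assume $\phi(0)>0$. Identify $\R^3$ with a subspace orthogonal to $w^*$. Write $b=Ww^*$, and let $U\in\R^{p\times3}$ be the restriction of $W$ to $\R^3$. Any remaining part of $W$ will appear only in the weight decay, and we set it to zero.

\medskip\noindent\textbf{The attack.}
Put $\omega=\eta/2$ and $s_0=(1-\eta)/\omega$. We will choose a finite set $H\subset\R^3$, a scale $\rho$, and numbers $s_h\ge0$ for $h\in H$. The distribution $Q$ puts half of its mass on $-s_0w^*$ and spreads the other half uniformly over the vectors $\rho h\pm s_hw^*$. The population objective is
\[
f(b,U)=(1-\eta)\phi(b)+\omega\phi(-s_0b)+\omega\,\E_{h,\pm}\,\phi(\rho Uh\pm s_hb)+\frac\lambda2(\norm b^2+\norm U^2).
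\]
We have $\nabla_bf(0,U)=0$ for all $U$, and $f(0,\cdot)$ does not depend on the $s_h$. With $M:=1-\eta+\omega s_0^2$,
\begin{equation}\label{eq:hessb}
\nabla_b^2f(0,U)=M\nabla^2\phi(0)+\lambda I+\omega\,\E_h\big[s_h^2\,\nabla^2\phi(\rho Uh)\big].
\end{equation}
By Lemma~\ref{lem:pin}, it suffices to make \eqref{eq:hessb} positive definite at a minimizer $U$ of $f(0,\cdot)$.

\medskip\noindent\textbf{Choice of $H$ and $\rho$.}
Choose $\zeta>0$ such that $\norm{\nabla^2\phi(u)-\nabla^2\phi(0)}\le\lambda/(2M)$ whenever $\norm u\le\zeta$. Fix an integer
\[
L>\frac{5400M\phi(0)}{\lambda\zeta^2},\qquad\text{and put}\qquad R^2:=\frac{3\omega\phi(0)}{\lambda L},\qquad\rho_j:=\frac{2^{j+2}\zeta}R.
\]
Partition $[-1,1]^3$ into congruent cubes of diameter at most $2^{-L-2}$, and let $H$ be the set of their centers. Let $U_j$ attain
\[
E_j:=\min_U\ \omega\,\E_h\phi(\rho_jUh)+\frac\lambda2\norm U^2\ \in[0,\omega\phi(0)].
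\]
Using $U_j/2$ at scale $\rho_{j+1}$ gives $E_{j+1}\le E_j-\frac38\lambda\norm{U_j}^2$. Hence $\norm{U_j}\le R$ for some $0\le j<L$. Fix this $j$, and set $U=U_j$, $\rho=\rho_j$ and $\theta=\zeta/(\rho R)=2^{-j-2}$.

Since $p\le2$, there is a unit vector $e$ with $Ue=0$. Consider the cylinder of radius $\theta/2$ around the segment from $e/2$ to $3e/4$. It lies in $[-1,1]^3$ and has volume $\pi\theta^2/16$, so it meets at least a fraction $\pi\theta^2/128$ of the small cubes. The center $h$ of each such cube has $\norm h\ge3/8$ and is within distance $\theta$ of the line $\R e$. In particular $\norm{\rho Uh}\le\zeta$. Thus
\begin{equation}\label{eq:cyl}
\E_h\big[\norm h^2\,\mathbf 1\{\norm{\rho Uh}\le\zeta\}\big]\ge\theta^2/300.
\end{equation}

\medskip\noindent\textbf{Choice of the $s_h$.}
Suppose that no choice makes \eqref{eq:hessb} positive definite. The matrices \eqref{eq:hessb} form a convex set, which can then be separated from the open cone of positive definite matrices. So there is $A\succeq0$ with $\tr A=1$ whose inner product with each of them is nonpositive. Taking all $s_h=0$, and then letting each $s_h$ grow, gives
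\[
\tr(A\nabla^2\phi(0))\le-\lambda/M,\qquad\tr(A\nabla^2\phi(\rho Uh))\le0\quad\text{for all }h\in H.
\]
By the choice of $\zeta$, the latter trace is at most $-\lambda/(2M)$ when $\norm{\rho Uh}\le\zeta$.

On the other hand, $U$ minimizes $f(0,\cdot)$, so the Hessian in each of its three columns is positive semidefinite. Adding these three Hessians and taking the inner product with $A$ gives
\[
3\lambda\ge\omega\rho^2\,\E_h\big[-\norm h^2\tr(A\nabla^2\phi(\rho Uh))\big].
\]
By \eqref{eq:cyl}, the right side is at least
\[
\frac{\omega\rho^2\theta^2}{300}\cdot\frac\lambda{2M}=\frac{\lambda^2\zeta^2L}{1800M\phi(0)}>3\lambda.
\]
This contradiction shows that suitable $s_h$ exist.
\end{proof}

\section{Losses with Three Outputs}

\subsection{Proof of Part 2 of Theorem~\ref{thm:three}}

\begin{proof}
Let $z=yx/r$ and $\alpha=\gamma/r$. For a small absolute constant $c_0\le2^{-14}$, set
\[
\lambda=c_0\alpha^2/k,\qquad T=\lambda^{-2},\qquad\xi=\nu=\lambda^5,\qquad\Lambda=2+\log(1/\xi).
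\]
We put weight decay $\lambda$ on $w$ and $\lambda'=C_1\Lambda^2$ on $V\in\R^{2\times d}$, where $C_1$ is a large absolute constant. The substitution $V=\sqrt{\lambda/\lambda'}\,V'$ turns this into a loss as in Definition~\ref{def:loss}, and its $(\nu\lambda/\lambda')$-stationary points are $\nu$-stationary in the variables $(w,V)$. With probability $1-\delta$, the sample is $\xi$-corrupted and $\mathcal E(\xi)$ holds. We assume both.

\medskip\noindent\textbf{The loss.}
On $\R^3$ let $\Pi(u)=(1+\norm u^2)^{-1/4}$. Direct calculation gives
\[
\nabla\Pi=-\tfrac12u(1+\norm u^2)^{-5/4},\qquad-\Delta\Pi\ge\tfrac14(1+\norm u^2)^{-5/4}\ge\norm{\nabla\Pi}^2.
\]
Define $H(t,v)=\int_{-T}^T\Pi(t-s,v)\,ds$. By the Cauchy--Schwarz inequality, $\norm{\nabla H}^2\le-2T\Delta H$. Also $-\Delta H\ge c$ on the cylinder $Z=\{|t|\le T,\ \norm v\le2\}$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let
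\[
\phi(t,v):=\Phi_\alpha(t,0)\,\chi(t/T)\,\chi(\norm v/2)+C_0H(t,v).
\]
The first term is supported on $Z$, and its first and second derivatives are bounded by an absolute constant. So for a large absolute constant $C_0$ we have $-\Delta\phi\ge-\frac{C_0}2\Delta H+\mathbf 1_Z$. The loss has the following properties:
\begin{enumerate}
\item[(i)] $(\partial_t\phi)^2\le-CT\Delta\phi$;
\item[(ii)] $|v\cdot\nabla_v\phi|\le C\min\{T,\norm v^2\}$;
\item[(iii)] $|t\,\partial_t\phi|\le CT$;
\item[(iv)] $|\partial_t\phi+g(t,0)|\le C|t|T^{-3/2}$ if $|t|\le T/2$ and $\norm v\le1$.
\end{enumerate}
Property (i) follows from the bounds above, and (ii) follows by integrating the formula for $\nabla\Pi$. For the last two, note that $\partial_tH=\Pi(T+t,v)-\Pi(T-t,v)$ and $\norm{\nabla\Pi(u)}\le\norm u^{-3/2}$. Hence $|\partial_tH|$ is at most $1$ everywhere, at most $C|t|T^{-3/2}$ for $|t|\le T/2$, and at most $CT|t|^{-3/2}$ for $|t|\ge2T$.

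\medskip\noindent\textbf{Analysis.}
Let $(w,V)$ be $\nu$-stationary. Let $I$ be the set of $i\in\SC$ such that $|u\cdot z_i|\le\Lambda\norm u$ whenever $u$ is $w^*$, $w$, or a row of $V$. By Lemma~\ref{lem:lc}, each of these four conditions fails with $P$-probability at most $\xi$. By $\mathcal E(\xi)$, the set $I$ omits at most $13\xi n$ indices.

Differentiating along $(0,V)$ and using (ii) gives
\[
\lambda'\norm V^2\le\nu\norm V+C\Lambda^2\norm V^2+CT\xi.
\]
For large $C_1$ and small $c_0$, this implies $\Lambda^2\norm V^2\le CT\xi+\nu^2\le1$. Differentiating along $(w,0)$ and using (iii) gives $\lambda\norm w^2\le\nu\norm w+CT$, so $R:=\norm w\le C\lambda^{-3/2}$. For small $c_0$, all $i\in I$ therefore have $\norm{v_i}\le1$ and $|t_i|\le\Lambda R\le T/2$.

Now differentiate along $(w-w^*,0)$. For $i\in I$, property (iv), Lemma~\ref{lem:Phi} and $s_i\ge\alpha$ give
\[
\partial_t\phi\cdot(t_i-s_i)\ge2q(t_i,0)-C\Lambda^2\lambda^3R(R+1).
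\]
By (iii), and by Lemma~\ref{lem:laplace} with (i) and all three rows, the indices outside $I$ contribute at most
\[
CT\xi+C\sqrt{T\xi\Lambda^2}\le C\Lambda\lambda^{3/2}
\]
in absolute value. Since $\Lambda=O(\log\frac1\lambda)$, for small $c_0$ we obtain
\[
2\Eh_I[q(t,0)]+\lambda(R^2-R)\le\frac\lambda{100}(R+1)^2.
\]
Thus $R\le1.6$ and $\Eh_I[q(t,0)]\le\lambda/2$. Proposition~\ref{prop:convert}, applied to the matrix $(w,0)$, gives $\err_D(w)\le\epsilon$.
\end{proof}

\subsection{Proof of Part 3 of Theorem~\ref{thm:three}}

The loss has two terms. A rotation-invariant term pushes the clean samples away from the origin. A much smaller term then selects the orientation by a vote in which no sample has weight more than one.

\begin{proof}
Let $K=2(42/\beta)^{5/2}$ and $z=Kyx/\gamma$. Clean samples satisfy $w^*\cdot z\ge K$. All components of $z$ have the same mean $m$, with $\norm m\le Kr/\gamma$, and have covariance at most $\tilde\sigma^2I$, where
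\[
\tilde\sigma:=\frac{K\sigma}\gamma\le\frac{\sqrt\beta}{4\log(2/\epsilon)}.
\]
By Hoeffding's inequality and Lemma~\ref{lem:vc}, with probability $1-\delta$ at most $(\frac12-\frac{3\beta}4)n$ samples are dirty and $\mathcal E(\beta/8)$ holds. We use only that the sample is $(\frac12-\frac\beta2)$-corrupted and that $\mathcal E(\beta/8)$ holds.

\medskip\noindent\textbf{The loss.}
Fix a smooth $h:[0,\infty)\to[0,1]$ with compact support in $(0,\infty)$ that equals $1$ on $[1,Kr/\gamma+1]$. On $\R^3$, put $\psi(u)=h(\norm u)\,u_1/\norm u$ and
\[
\phi(u):=(1+\norm u^2)^{-1/2}+\theta\,(1-\psi(u)).
\]
The first term $\phi_0$ has $\Delta\phi_0=-3(1+\norm u^2)^{-5/2}$ and $|u\cdot\nabla\phi_0|\le0.4$. Since $\psi$ is smooth and compactly supported, we can fix $\theta\in(0,1]$ so small that
\[
-\Delta\phi\ge2(1+\norm u^2)^{-5/2},\qquad|u\cdot\nabla\phi|\le0.9.
\]
Take $\lambda=1$ and $\nu=\theta\beta/100$, and let $W$ be $\nu$-stationary. Differentiating along $W$ gives $\norm W^2\le0.9+\nu\norm W$, so $\norm W\le1$.

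\medskip\noindent\textbf{The clean samples are far from the origin.}
Let $b=Wm$, and let $I$ be the set of $i\in\SC$ with $\norm{Wz_i-b}\le1$. By Markov's inequality, $P(\norm{Wz-b}>1)\le\tilde\sigma^2\le\beta/16$. Hence $\kappa:=|I|/n\ge\frac12+\frac\beta4$. Lemma~\ref{lem:laplace} with $u=w^*$ gives
\[
K^2(\norm b+2)^{-5}\le\Eh_I\big[-\Delta\phi(Wz)(w^*\cdot z)^2\big]\le4.
\]
Therefore $\norm b\ge40/\beta$.

\medskip\noindent\textbf{The vote.}
Let $M=\Eh[h(\norm{Wz})\,Wz/\norm{Wz}]\in\R^3$ and $\hat b=b/\norm b$. For $i\in I$ we have $h(\norm{Wz_i})=1$, and $Wz_i/\norm{Wz_i}$ is within $2/\norm b\le\beta/20$ of $\hat b$. Thus
\begin{equation}\label{eq:vote}
\norm{M-\kappa\hat b}\le1-\kappa+\beta/20.
\end{equation}
For $j\in\{2,3\}$, let $R_s=e^{sJ}$ be the rotation by angle $s$ in the coordinates $1$ and $j$. Then
\[
F(R_sW)=\text{const}-\theta(M_1\cos s-M_j\sin s).
\]
Its first two derivatives at $s=0$ give
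\[
\theta|M_j|=|\langle\nabla F,JW\rangle|\le\nu,\qquad\theta M_1=\nabla^2F[JW,JW]+\langle\nabla F,J^2W\rangle\ge-2\nu.
\]
So $M$ is within $\beta/20$ of the ray $\{se_1:s\ge0\}$. By \eqref{eq:vote}, the distance from $\kappa\hat b$ to this ray is at most $1-\kappa+\beta/10\le\kappa-2\beta/5$. This distance is also at least $\kappa(1-(\hat b_1)_+)$. Hence $\hat b_1\ge2\beta/5$, and $w\cdot m=b_1\ge16$. Since $\norm w\le1$, Lemma~\ref{lem:lc} gives $\err_D(w)\le e^{1-16/\tilde\sigma}\le\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nomargin}}\label{app:nomargin}

\begin{proof}
In this proof $\alpha=1$, $z=yx$, $t=w\cdot z/\tau$ and $v=Vz$. Define
\[
f_1:=\frac1{1+t^2},\qquad f_2:=\min\{1,\norm v^2f_1\}.
\]
For a unit vector $u$, project $x$ onto a plane containing $w$ and $u$. The density bound of Lemma~\ref{lem:lc}, together with $\int_\R(1+s^2/\tau^2)^{-1}ds=\pi\tau$, gives $\E[(1+(u\cdot z)^2)f_1]\le C_1\tau$ for an absolute constant $C_1\ge1$. Hence $\E f_1\le C_1\tau$ and $\E f_2\le C_1\tau\norm V^2$.

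Set $\lambda=25C_1\tau$ and $\xi=\nu=c_2\tau$. The small constant $c_2\le1$ and the scale $\tau=\Theta(\epsilon)$, with $\tau\le1/20$, are chosen below. The constant $c$ in the theorem is taken so that $c\epsilon\le\xi/4$. With probability $1-\delta$, the sample is $\xi$-corrupted and $\mathcal E(\xi)$ holds. The level sets of $f_1$ and $f_2$ belong to $\mathcal A$. Integrating over levels in $[0,1]$ gives, for all $(w,V)$,
\begin{equation}\label{eq:f}
\Eh_{\SC}[f_1]\le2C_1\tau+\xi,\qquad\Eh_{\SC}[f_2]\le2C_1\tau\norm V^2+\xi.
\end{equation}

For $t\ge1$ we have $g=q=0$. For $t<1$ we have $|t|\le1+a$, and so $1/(1+a^2)\le3f_1$. Using \eqref{eq:g} and $2a(1+a)\le3N$, we obtain for all $(t,v)$
\begin{equation}\label{eq:point}
2q\norm v^2\le\min\{\tfrac12,6f_2\},\qquad g\,|t|\le9(f_1+f_2).
\end{equation}

\medskip\noindent\textbf{The auxiliary outputs are small.}
Let $(w,V)$ be $\nu$-stationary. Differentiating along $(0,V)$ and using \eqref{eq:f} and \eqref{eq:point},
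\[
\lambda\norm V^2\le\nu\norm V+\Eh[2q\norm v^2]\le\Big(\tau\norm V^2+\frac\xi4\Big)+\frac\xi2+12C_1\tau\norm V^2+6\xi.
\]
Hence $12C_1\tau\norm V^2\le7\xi$, and $\Eh_{\SC}[f_2]\le3\xi$.

\medskip\noindent\textbf{The angle is small.}
Write $w^*=w\cos\theta+u\sin\theta$, where $u$ is a unit vector orthogonal to $w$ and $\theta\in[0,\pi]$. Suppose $\sin\theta\ge K\tau$, for a constant $K>40$ to be chosen. Stationarity in the tangent direction $u$ gives
\begin{equation}\label{eq:tangent}
\Eh[g\,(u\cdot z)]\le\nu\tau.
\end{equation}
We bound the left side from below in three parts.

First, \eqref{eq:lsn} used only the Hessian in $V$, and $\nu\le\lambda/5$. So the dirty samples contribute at least $-\sqrt{12\xi\lambda}=-\sqrt{300C_1c_2}\,\tau$.

Second, a clean sample has $w^*\cdot z\ge0$, which implies $u\cdot z\ge-\tau|t|/\sin\theta\ge-|t|/K$. By \eqref{eq:point}, the clean samples with $u\cdot z<0$ contribute at least
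\[
-\frac9K(2C_1\tau+4\xi)\ge-\frac{54C_1\tau}K.
\]

Third, let $E=\{z:-\tau\le w\cdot z\le0,\ u\cdot z\ge\frac1{40}\}\in\mathcal A$. An instance with $-\tau\le w\cdot x\le0$ and $\frac1{40}\le u\cdot x\le\frac1{20}$ has $w^*\cdot x\ge K\tau/40-\tau>0$, so $z=x\in E$. Lemma~\ref{lem:lc} thus gives $P(E)\ge c_1\tau$ for an absolute constant $c_1>0$. A point of $E$ with $\norm v>1$ has $f_2\ge\frac12$, so at most $6\xi n$ clean samples are of this kind. For small $c_2$, the number of clean samples in $E$ with $\norm v\le1$ is therefore at least
\[
\Big(\frac{c_1\tau-\xi}2-\xi-6\xi\Big)n\ge\frac{c_1\tau n}4.
\]
Each of them has $t\in[-1,0]$, and hence $g\ge1/25$ by \eqref{eq:g}. So the clean samples with $u\cdot z\ge0$ contribute at least $c_1\tau/4000$.

For large $K$ and small $c_2$, the sum of the three parts exceeds $\nu\tau$, contradicting \eqref{eq:tangent}. Hence $\sin\theta<K\tau$.

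\medskip\noindent\textbf{Conclusion.}
One of $\pm w$ is within angle $\pi K\tau/2$ of $w^*$. By the density bound of Lemma~\ref{lem:lc}, its error rate is at most $CK\tau$, which is at most $\epsilon$ when $\tau$ is a small constant multiple of $\epsilon$. By $\mathcal E(\xi)$, its training error is at most $2\epsilon+2\xi<\frac12$. The opposite vector then has training error above $\frac12$, so the comparison selects the correct sign.
\end{proof}

\end{document}
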